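# What the DC algorithm computes in robust outcome weighted learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust outcome weighted learning (ROWL) estimates an individualized treatment rule with a bounded loss indexed by a scale parameter $\rho$. Its theory concerns a minimizer of the risk, but the rule used in practice is the output of a difference of convex functions algorithm (DCA). We ask whether the two behave alike. For two treatments and a correctly specified linear rule, we find the limit law of the fully iterated DCA for every $\rho\neq1$. When $\rho>1$ and the penalty is $o(n^{-3/2})$, the output is root-$n$ asymptotically normal, although global minimizers of the same objective converge no faster than $n^{-1/3}$. The order $n^{-3/2}$ is sharp. This gain costs robustness: however long DCA runs, exactly the fraction $1-1/\rho$ of a remote outlier's influence on the initial convex fit survives. For $0<\rho<1$, none survives.

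**KEYWORDS** Cube-root asymptotics; influence function; non-convex optimization; precision medicine; robustness

## 1. Introduction

Patients differ in how they respond to treatment, and an individualized treatment rule (ITR) uses their covariates to choose a treatment. Zhao et al. (2012) estimated ITRs by weighted classification. Since unbounded losses are sensitive to outliers (Wu and Liu 2007), later methods use bounded ones (Zhou et al. 2017). The ROWL method of Fu et al. (2019) uses a smooth loss of height $1+1/\rho$, and is computed by the DCA of An and Tao (1997).

DCA need not find a global minimizer, yet the theory of such methods generally assumes one. Fu et al. (2019) studied the population minimizer. Wang (2026) obtained rates for penalized empirical minimizers of bounded losses, and Laha et al. (2025) obtained regret bounds when the optimization error is small. Theory for the iterates of non-convex methods typically requires a nondegenerate population minimizer, near which algorithm and minimizer agree (Balakrishnan et al. 2017; Mei et al. 2018).

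For $\rho>1$, ROWL has no such point. Its risk is minimized at infinity, where the loss becomes a multiple of the 0–1 loss. Minimizers of that loss have cube-root asymptotics (Kim and Pollard 1990), and the known faster estimators change the objective, by smoothing (Horowitz 1992) or by a convex surrogate (Liu et al. 2026). In robust statistics it is known that a *fixed* number of iterations can preserve properties of the initial estimator (He and Portnoy 1992; Rousseeuw and Croux 1994). These results do not describe an algorithm that runs indefinitely.

In this article, we ask which estimator DCA computes, and how much of an outlier's influence it removes. The particular decomposition chosen by Fu et al. (2019) permits an exact answer. For $\rho>1$ and a light penalty, the output is asymptotically a weighted average, with geometric weights, of ROWL estimators whose parameters are below one. The non-robust convex fit receives weight $1-1/\rho$. A root-$n$ rate is easy to attain in our model, since the first iterate has it. What is new is that the rate and the memory of the first iterate survive infinitely many iterations, while global minimizers lose the rate.

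Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Robust outcome weighted learning and DCA

A trial records covariates $X\in\mathbb R^d$, a treatment $A\in\{\pm1\}$ assigned with probability $\pi_A$, and a reward $R$. Put $Y=A\,\mathrm{sign}(R)\in\{\pm1\}$ and $W=|R|/\pi_A$. The ROWL loss is $V=S-T$, where $S(u)=e^{-u}$ and $T(u)=0$ for $u\ge0$, and

$$S(u)=1-u,\qquad T(u)=(e^{\rho u}-1)/\rho-u\qquad(u<0).$$

For $\rho=0$ we set $T=0$. Linear ROWL minimizes

$$Q_n(f)=\mathbb P_n[WV(Yf)]+\tfrac\lambda2\|f\|^2$$

over affine functions $f$. Here $\mathbb P_n$ is the empirical measure, $\lambda=\lambda_n\ge0$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of the slope vectors. DCA computes

$$\hat f_{t+1}\in\arg\min_f\ \mathbb P_n\big[W\{S(Yf)-T'(Y\hat f_t)Yf\}\big]+\tfrac\lambda2\|f\|^2. \tag{2.1}$$

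We start from $\hat f_0=0$, so that $\hat f_1$ is the convex fit with $\rho=0$.

### 2.2. The model and the outliers

Let $p(x)=\mathbb E[W1(Y=1)\mid X=x]$ and $q(x)=\mathbb E[W1(Y=-1)\mid X=x]$, and suppose both are positive. Since $p-q$ is the conditional treatment effect, the optimal ITR is the sign of $\eta=\log(p/q)$.

**Assumption 1.** *The function $\eta$ is affine and not constant.*

For nonnegative rewards, $p/q$ is the ratio of expected rewards that ROWL is designed to estimate. The assumption then says that treatment acts log-linearly, with an arbitrary main effect.

Order the covariates so that $\eta$ depends on $X_d$. Put $Z=(1,X_1,\dots,X_{d-1})$, $\tilde X=(\eta,Z)$ and $\zeta_v=\eta+v^TZ$. An affine function whose coefficient $s$ on $\eta$ is positive can be written uniquely as $f=s\zeta_v$. Its ITR depends only on $v$, and $v=0$ is optimal. We write $\hat f_t=\hat s_t\zeta_{\hat v_t}$, and set $|v|=\infty$ when the coefficient on $\eta$ is not positive.

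**Assumption 2.** *$X$ and $W$ are bounded. Given $Z$, $\eta$ has a uniformly bounded density $\nu(\cdot\mid Z)$. For $m=1,2$, the function $a_m(u,z)=\mathbb E[W^m\mid\eta=u,Z=z]\,\nu(u\mid z)$ satisfies*

$$\mathbb E\sup_{|u|\le r}|a_m(u,Z)-a_m(0,Z)|\le Cr\qquad(r>0),$$

*and $\Gamma_m=\mathbb E[a_m(0,Z)ZZ^T]$ is positive definite.*

For bounded $W$, this holds if $X$ is uniform on a cube whose interior meets $\{\eta=0\}$ and the functions $\mathbb E[W^m\mid X]$ are Lipschitz.

Since $|p-q|=(p+q)\tanh(|\eta|/2)$, the value lost by the rule $\mathrm{sign}(\zeta_v)$ is

$$\mathrm{Reg}(v)=\tfrac14v^T\Gamma_1v+O(|v|^3). \tag{2.2}$$

Regret is nondecreasing along rays from $v=0$. It is bounded away from zero when $|v|=\infty$, because for each $Z$ the rule is then wrong on all of $\{\eta>0\}$ or all of $\{\eta<0\}$.

The data are $n$ independent draws from the law $P$ of $(X,Y,W)$, together with $m_n$ copies of a fixed outlier $o=(x_o,y_o,w_o)$. We assume $\eta(x_o)\ne0$ and $m_n/\sqrt n\to\varepsilon\in[0,\infty)$. Each observation has mass $1/n$ under $\mathbb P_n$. Clean data correspond to $m_n=0$.

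## 3. Statistical properties

Section 3.1 describes the DCA output, Section 3.2 compares it with the minimizers, and Section 3.3 studies the effect of $\rho$.

### 3.1. The limit law of DCA

Put $s_0=0$ and $s_t=1+\rho+\dots+\rho^{t-1}$. The first result needs neither assumption.

**Theorem 1.** *Applied to the conditional risk $pV(f)+qV(-f)$ and started at zero, DCA satisfies $f_{t+1}=\rho f_t+\eta$. Hence $f_t=s_t\eta$.*

Assumptions 1 and 2 are in force from now on. For $s\ge1$, with $u_\pm=\max(\pm u,0)$, define

$$\psi_s=WY\tilde Xe^{-s|\eta|+(Y\eta)_-},\qquad J_s=P\big[W1(Y\eta>0)e^{-s|\eta|}\tilde X\tilde X^T\big].$$

Let $I_s$ consist of the last $d$ coordinates of $J_s^{-1}\psi_s$. It has mean zero. Set

$$\mathcal I_{\rho,t}=\sum_{j=1}^t\frac{\rho^{t-j}}{s_t}I_{s_j},\qquad
\mathcal I_\rho=\begin{cases}I_{1/(1-\rho)},&0\le\rho<1,\\[2pt] \sum_{j\ge1}(\rho-1)\rho^{-j}I_{s_j},&\rho>1,\end{cases}$$

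and $\Sigma_\rho=P[\mathcal I_\rho\mathcal I_\rho^T]$.

**Theorem 2.** *(a) If $\lambda=o(n^{-1/2})$, then $\hat v_t=\mathbb P_n\mathcal I_{\rho,t}+o_P(n^{-1/2})$ for each fixed $t\ge1$ and $\rho\ge0$.*

*(b) Suppose either that $\rho<1$ and $\lambda=o(n^{-1/2})$, or that $\rho>1$ and $\lambda=o(n^{-3/2})$. With probability tending to one all iterates exist. For any choice of minimizers in (2.1) and any $t_n\to\infty$,*

$$\sup_{t\ge t_n}\sqrt n\,\big|\hat v_t-\mathbb P_n\mathcal I_\rho\big|\xrightarrow{P}0.$$

*In particular, $\sqrt n\,\hat v_{t_n}\Rightarrow N(\varepsilon\mathcal I_\rho(o),\Sigma_\rho)$, and the regret is $O_P(n^{-1})$.*

The supremum has no upper limit, so the result covers every limit point of $\hat v_t$. Since $I_s=\mathcal I_{1-1/s}$, the output for $\rho>1$ is asymptotically an average of the ROWL estimators with parameters

$$0,\qquad\frac{\rho}{1+\rho},\qquad\frac{\rho+\rho^2}{1+\rho+\rho^2},\qquad\dots$$

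Two mechanisms produce this result. While the norm of $\hat f_t$ grows geometrically, the changes in its direction are summable. Afterwards, the random roughness of the empirical 0–1 risk encloses that direction in a barrier of radius $o_P(n^{-1/2})$, which DCA cannot cross.

### 3.2. Comparison with the minimizers

**Theorem 3.** *Let $\rho>1$.*

*(a) Let $\lambda=o(n^{-3/2})$, and let $\check f$ satisfy $Q_n(\check f)\le\inf Q_n+o(n^{-2/3})$. Its direction $\check v$ satisfies $\Pr(|\check v|\le r_n)\to0$ for every $r_n=o(n^{-1/3})$.*

*(b) Let $\lambda\to0$ and $n^{3/2}\lambda\to\infty$. For every $K$, with probability tending to one, $Q_n$ has no stationary point with $|v|\le K/\sqrt n$, and $\liminf_t|\hat v_t|\ge K/\sqrt n$.*

By part (a), replacing DCA with a global optimizer raises the regret from order $n^{-1}$ to at least order $n^{-2/3}$. By part (b), the penalty order in Theorem 2 is sharp. Even $\lambda=1/n$, which has no first-order effect on any fixed iterate, destroys the root-$n$ rate of the final one.

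### 3.3. Robustness and variance

By Theorem 2, the outliers cause the bias $\varepsilon\mathcal I_\rho(o)/\sqrt n$. On the wrong side of the optimal boundary, the influence $\mathcal I_0(o)$ on the convex fit is affine in $x_o$, with linear part of rank at least $d-1$. It is therefore unbounded when $d\ge2$.

**Theorem 4.** *Let $\rho>0$, fix $w_o$ and $c>0$, and let $|x_o|\to\infty$ with $y_o\eta(x_o)\le-c|x_o|$. Then*

$$\mathcal I_{\rho,t}(o)=\frac{\rho^{t-1}}{s_t}\,\mathcal I_0(o)+o(1),\qquad
\mathcal I_\rho(o)=\Big(1-\frac1\rho\Big)_+\mathcal I_0(o)+o(1)\quad(\rho\ne1).$$

Thus, beyond $\rho=1$, lowering the height of the loss makes the computed rule more sensitive to remote outliers. At $\rho=10$, DCA removes only a tenth of their influence.

**Theorem 5.** *Let $\Omega=\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}$. Then*

$$\lim_{\rho\uparrow1}(1-\rho)\Sigma_\rho=\Omega,\qquad
\lim_{\rho\downarrow1}(\rho-1)\Sigma_\rho=\Big(\frac{\pi^2}4-1\Big)\Omega,\qquad
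\lim_{t\to\infty}\frac{\mathrm{Var}\,\mathcal I_{1,t}}t=\frac43(1-\log2)\,\Omega.$$

## 4. Conclusion

For $\rho>1$ and a light penalty, DCA and global minimization define different estimators. The DCA estimator is more accurate by a power of $n$, but it never forgets the convex fit. A value $0<\rho<1$, not too close to one, gives both a root-$n$ rate and vanishing influence of remote outliers.

These results are asymptotic and concern two treatments under Assumption 1. They do not cover the fixed penalties in the experiments of Fu et al. (2019), the final iterate at $\rho=1$, or the boundary case $\lambda\asymp n^{-3/2}$. Misspecified rules, kernels and multiple treatments remain open.

## Appendix: Technical proofs

The positive constants $c,C$ do not depend on $n,s,v,t$, and $\underline s$ is a sufficiently large constant. "Whp" means with probability tending to one. Put

$$\alpha=\mathbb E\,a_1(0,Z),\qquad g(u',u)=-S'(u')+T'(u)=e^{-u'_+}+e^{-\rho u_-}-1.$$

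If the current iterate is $f$, the negative gradient of (2.1) at $f'$, along a vector $U$ of affine functions, is

$$\mathbb P_n[WYUg(Yf',Yf)]-\lambda\langle f',U\rangle. \tag{A.1}$$

### Proof of Theorem 1

Let $f'=\rho f+\eta$. Substituting $q=pe^{\rho f-f'}$ in each of the four sign cases gives

$$|pg(f',f)-qg(-f',-f)|=\max(p,q)\,(1-e^{-|f'|})(1-e^{-\rho|f|})\,1(ff'<0). \tag{A.2}$$

This vanishes when $f=s_t\eta$. The subproblem is strictly convex, so $f'$ is its unique minimizer. ∎

### Proof of Theorem 2

We first estimate averages that concentrate near a decision boundary. Fix $r_0>0$ such that $|\zeta_v(x_o)|\ge|\eta(x_o)|/2$ for $|v|\le r_0$.

**Lemma 1.** *(a) Let $b(y,z)$ be bounded, $\bar b(z)=\{b(1,z)+b(-1,z)\}/2$, and $|\chi(u)|\le Ce^{-c|u|}$. For $s\ge1$,*

$$sP[Wb(Y,Z)\chi(sY\zeta_v)]=\mathbb E[a_1(0,Z)\bar b(Z)]\int\chi+O(1/s+|v|).$$

*(b) Consider a family of functions $\psi$, indexed by $s,v$ and finitely many further parameters, and computed by a fixed number of arithmetic operations, exponentials and comparisons. Suppose $|\psi|\le Ce^{-cs|\zeta_v|}$. For $1\le\sigma\le n^{9/10}$ and $r\le r_0$,*

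$$\mathbb E\sup_{\sigma\le s\le2\sigma,\ |v|\le r}|(\mathbb P_n-P)\psi|\le C\sqrt{\log(2+r\sigma)/(n\sigma)}.$$

*(c) For such a family there is $\Xi_n=O_P(1)$ with $|(\mathbb P_n-P)\psi|\le\Xi_nn^{-1/2}s^{-9/20}$ for all $1\le s\le n^{9/10}$ and $|v|\le r_0$.*

*Proof.* (a) Given $Z$, the $W$-weighted density of $(Y,\eta)$ at $(y,l)$ is $a_1(l,Z)/(1+e^{-yl})$. Substitute $l=yu/s-v^TZ$ and apply Assumption 2 with $r=|u|/s+C|v|$.

(b) The family is VC-subgraph (Anthony and Bartlett 1999, Theorem 8.14). For such a family, with envelope $F$ and $\sup P\psi^2\le\varsigma^2\le PF^2$, Corollary 5.1 of Chernozhukov et al. (2014) bounds the expected supremum for independent data by

$$C\big\{\varsigma\sqrt{L/n}+\|F\|_\infty L/n\big\},\qquad L=\log(C\|F\|_2/\varsigma).$$

Take $\varsigma^2=C/\sigma$ and $F=\varsigma+Ce^{-c\sigma(|\eta|-Cr)_+}$. Then $PF^2\le C(r+1/\sigma)$, which gives the bound. The outliers add at most $Cn^{-1/2}e^{-c\sigma}$.

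(c) Multiply (b) by $\sqrt n(2\sigma)^{9/20}$ and sum over dyadic $\sigma$. □

We use finitely many such families, and a single $\Xi_n$ for all of them.

**Lemma 2.** *Uniformly in $s,s'\ge1$, we have $\|J_s^{-1}\|\le Cs^3$ and*

$$P[I_sI_{s'}^T]=\frac{2ss'}{s+s'}\,\Omega+O(1).$$

*Proof.* No nontrivial linear combination of $\tilde X$ vanishes almost surely, so $J_s$ is positive definite. Replacing $\tilde X$ by $(s\eta,Z)$ in both $J_s$ and $\psi_s$ leaves $I_s$ unchanged. By Lemma 1(a), it turns $sJ_s$ into $\mathrm{diag}(2\alpha,\Gamma_1)+O(1/s)$. This proves the first claim and shows that

$$I_s=s\Gamma_1^{-1}ZWYe^{-s|\eta|}+O\big((1+s|\eta|)e^{-s|\eta|}\big).$$

Products involving a remainder have bounded expectation, since $\eta$ has a bounded density. Finally, Assumption 2 gives $P[W^2ZZ^Te^{-l|\eta|}]=2\Gamma_2/l+O(l^{-2})$. Take $l=s+s'$. □

In particular, $\|I_s\|_2\le C\sqrt s$ and $I_s(o)$ is bounded in $s$. Hence for $\rho\ne1$, $\mathcal I_{\rho,t}\to\mathcal I_\rho$ both in $L^2(P)$ and at $o$. The proof now proceeds through four facts.

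**Fact 1.** *Part (a) holds, and part (b) holds for $\rho<1$.*

*Proof.* Let $f=s\eta+\theta^T\tilde X$, where either $(s,\theta)=(0,0)$, or $s\ge1$ is bounded and $|\theta|\le K/\sqrt n$. Put $s'=1+\rho s$. We evaluate (A.1), with $U=\tilde X$, at $f'=\rho f+\eta+h^T\tilde X$ for $|h|\le K'/\sqrt n$.

The integrands are Lipschitz in the parameters and so form a Donsker class. The $(\mathbb P_n-P)$ term is therefore $\mathbb P_n\psi_{s'}+o_P(n^{-1/2})$, uniformly.

At $h=0$, the inequality $ff'<0$ forces $|f|+|f'|\le C|\theta|$. The $P$ term is thus $O(|\theta|^2)$ by (A.2). Its derivative in $h$ is $-J_{s'}+o(1)$, uniformly. Hence (A.1) equals

$$\mathbb P_n\psi_{s'}-J_{s'}h+o_P(n^{-1/2}).$$

For large $K'$, convexity places all minimizers in $|h|<K'/\sqrt n$ with probability arbitrarily close to one. The next iterate is therefore $s'\eta+\theta'^T\tilde X$, where, uniformly,

$$\theta'=\rho\theta+J_{s'}^{-1}\mathbb P_n\psi_{s'}+o_P(n^{-1/2}). \tag{A.3}$$

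Iterating $t$ times and dividing by $\hat s_t=s_t+O_P(n^{-1/2})$ proves (a).

If $\rho<1$, the $s_t$ are bounded and (A.3) is a contraction. By induction, $\sup_t|\theta_t|=O_P(n^{-1/2})$, and the accumulated remainders are $o_P(n^{-1/2})$ uniformly in $t$. As $t\to\infty$, the weights in $\mathcal I_{\rho,t}$ concentrate on values $s_j$ near $1/(1-\rho)$. Asymptotic equicontinuity of $s\mapsto\sqrt n\,\mathbb P_nI_s$ gives (b). □

For the rest of this proof, $\rho>1$ and $\lambda=o(n^{-3/2})$. Define

$$c_\rho=\alpha(1-\rho^{-2}),\qquad\phi(s)=\frac{c_\rho}s+\frac\lambda2\|\eta\|^2s^2,\qquad s_*=\Big(\frac{c_\rho}{\lambda\|\eta\|^2}\Big)^{1/3}\in(0,\infty].$$

Then $s_*/\sqrt n\to\infty$ and $\phi_*:=\inf\phi=3c_\rho/(2s_*)$. Also $\phi(s)\le C/s$ for $s\le2s_*$. Let $\kappa(s)$ be the positive root of

$$\kappa^{-2}-\rho^{-2}=(1-\rho^{-2})(s/s_*)^3\kappa. \tag{A.4}$$

It is a decreasing function of $s/s_*$, equal to $\rho$ at $0$ and to $1$ at $1$. For $s\le2s_*$ we have $\kappa\ge c$ and $\rho-\kappa\le C(s/s_*)^3$.

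**Fact 2.** *Whp, for all $|v|\le n^{-1/4}$ and $\underline s\le s\le\min(2s_*,n^{4/5})$, the DCA step from $s\zeta_v$ exists and equals $s'\zeta_{v'}$, where*

$$\Big|\frac{s'}s-\kappa(s)\Big|\le C\Big(\frac1s+\delta\Big),\qquad|v'-v|\le\frac{C\delta}s,\qquad\delta=|v|+\frac{s^2}{s_*^3}+\frac{\Xi_ns^{11/20}}{\sqrt n}.$$

*Proof.* Note that $\delta=o_P(1)$ uniformly. Put $f=s\zeta_v$ and $U=(f,Z)$. For $c\le\kappa\le\rho$, put

$$\tilde f=\kappa f+\eta=(\kappa+1/s)f-v^TZ,\qquad N(\kappa)=sP[WYUg(Y\tilde f,Yf)].$$

The event $f\tilde f<0$ forces $|f|\le C|v|$, and so has probability $O(|v|/s)$. Thus (A.2) gives $N(\rho)=O(|v|)$. Next,

$$N'(\kappa)=-sP\big[WUf\,1(Y\tilde f>0)e^{-Y\tilde f}\big].$$

Given $Z$, the density of $f$ is at most $C/s$. Replacing $\tilde f$ by $\kappa f$ therefore changes this expression by $O(1/s+|v|)$. Lemma 1(a) now gives $N'(\kappa)=(-2\alpha\kappa^{-3},0)+O(1/s+|v|)$. The second block vanishes because $b=YZ$ has $\bar b=0$. Integrating,

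$$N(\kappa)=\big(\alpha(\kappa^{-2}-\rho^{-2}),0\big)+O\big(|v|+(\rho-\kappa)/s\big).$$

The penalty term satisfies

$$s\lambda\langle\tilde f,U\rangle=\big(c_\rho(s/s_*)^3\kappa,0\big)+O(|v|+s^2/s_*^3).$$

At $\kappa=\kappa(s)$, the leading terms cancel by (A.4). Since $f$ and $\tilde f$ have the same sign when $|f|>C$, the integrand of $N$ is bounded by $Ce^{-c|f|}$. By Lemma 1(c), (A.1) at $\tilde f$ has norm at most $C\delta/s$.

Consider $\tilde f+h^TU$ for $h$ in a small fixed ball. On $E=\{Y=1,\ 1\le f\le2\}$ it lies in $(0,C)$, where $S''\ge c$. By Lemma 1(a,c), $s\mathbb P_n[W1_EUU^T]$ is within $C/s+o_P(1)$ of the positive definite matrix

$$\tfrac12\mathbb E\Big[a_1(0,Z)\int_1^2(u,Z)(u,Z)^Tdu\Big].$$

The convex subproblem is therefore $(c/s)$-strongly convex on this ball, and its minimizer has $|h|\le C\delta$. Writing $h=(h_1,h_2)$, we have $s'=(\kappa+h_1)s+1$ and $v'=v+(h_2-v)/s'$. □

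**Fact 3.** *Let $\tau$ be the first $t$ with $\hat s_t>n^{4/5}$, or $\lceil\log^2n\rceil$ if that is earlier. Uniformly over $\min(t_n,\tau)\le t\le\tau$, we have $\hat v_t=\mathbb P_n\mathcal I_\rho+o_P(n^{-1/2})$. Moreover, whp*

$$\min(s_*/2,n^{4/5})\le\hat s_\tau\le2s_*,\qquad\text{and}\qquad\phi(\hat s_\tau)=\phi_*+o_P(n^{-3/4}).$$

*Proof.* Differentiating (A.4) gives

$$0<\frac{d\log\{s\kappa(s)\}}{d\log s}\le\frac{\kappa(s)^2}{\rho^2}.$$

For $s\le s_*/2$, it follows that $(1+c)s\le s\kappa(s)\le s_*$. On $[s_*/2,2s_*]$, the map $s\mapsto s\kappa(s)$ is a uniform contraction in $\log s$, with fixed point $s_*$.

Start at a large fixed $t_0$, where Fact 1 applies, and use Fact 2 as long as $|\hat v_t|\le n^{-1/4}$ and $t<\tau$. The relative errors $C(1/s+\delta)$ can be made arbitrarily small. Hence $\hat s_t$ grows geometrically until it enters $[s_*/2,2s_*]$, which it can neither jump over nor leave. Summing over these steps,

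$$\sum\hat s_t^{-9/20}\le Cs_{t_0}^{-9/20}+Cs_*^{-9/20}\log^2n,\qquad\sum\hat s_t/s_*^3\le Cs_*^{-2}\log^2n.$$

The bound on $|v'-v|$ and the discrete Gronwall inequality give

$$\max_t\sqrt n\,|\hat v_t-\hat v_{t_0}|\le C\big(\sqrt n\,|\hat v_{t_0}|+\Xi_n\big)s_{t_0}^{-9/20}+o_P(1).$$

So whp the condition $|\hat v_t|\le n^{-1/4}$ holds up to $\tau$. Letting $n\to\infty$ and then $t_0\to\infty$ proves the first claim, because $\mathcal I_{\rho,t_0}\to\mathcal I_\rho$.

If $\hat s_\tau>n^{4/5}$, then $\phi(\hat s_\tau)\le Cn^{-4/5}$. Otherwise the interval was entered within $O(\log n)$ steps, and $s_*\le2n^{4/5}$. The contraction then gives $|\log(\hat s_\tau/s_*)|=O_P(n^{-1/2}s_*^{11/20})$, whence

$$\phi(\hat s_\tau)-\phi_*\le Cs_*^{-1}\log^2(\hat s_\tau/s_*)=O_P(n^{-1}s_*^{1/10})=o_P(n^{-3/4}).\qquad\square$$

To control the later iterates, we describe $Q_n$ locally. Part (a) of the next lemma follows the local scaling argument of Kim and Pollard (1990). Put $H=1+1/\rho$ and $M_n(v)=\mathbb P_n[W1(Y\zeta_v<0)]$.

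**Lemma 3.** *Let $n^{-1/2}\le r_n=o(n^{-1/3})$ and $\Delta_n=\sqrt{r_n/n}$.*

*(a) The process $B_n(\xi)=\{M_n(r_n\xi)-M_n(0)\}/\Delta_n$ converges weakly, uniformly on compact sets, to a continuous centered Gaussian field $B$ with $B(0)=0$ and*

$$\mathbb E\{B(\xi)-B(\xi')\}^2=\mathbb E\big[a_2(0,Z)|(\xi-\xi')^TZ|\big].$$

*It is asymptotically independent of $\sqrt n\,\mathbb P_n\mathcal I_\rho$.*

*(b) For fixed $K$, uniformly over $|v|\le Kr_n$ and the indicated $s$,*

$$\begin{aligned}Q_n(s\zeta_v)&\ge HM_n(v)+\phi_*-o_P(\Delta_n),&&s\ge0,\\ Q_n(s\zeta_v)&=HM_n(v)+\phi(s)+o_P(\Delta_n),&&\min(s_*/2,n^{4/5})\le s\le2s_*.\end{aligned}$$

*Proof.* (a) The outliers cancel in $B_n$. By (2.2), its mean is $O(r_n^2/\Delta_n)=o(1)$. The centered part is the empirical process of the VC family

$$r_n^{-1/2}W\{1(Y\zeta_{r_n\xi}<0)-1(Y\eta<0)\}.$$

The envelope $Cr_n^{-1/2}1(|\eta|\le Cr_n)$ has bounded second moment and satisfies Lindeberg's condition. Second moments of increments are at most $C|\xi-\xi'|$ and converge to the stated limit. These are the conditions of the central limit theorem for changing classes (van der Vaart 1998, Theorem 19.28). By Cauchy–Schwarz, the covariance with $\mathcal I_\rho$ is at most $C\|\mathcal I_\rho1(|\eta|\le Cr_n)\|_2\to0$. The joint limit is Gaussian, so independence follows.

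(b) Let $\chi(u)=V(u)-H1(u<0)$. It equals $e^{-u}$ for $u\ge0$ and $-e^{\rho u}/\rho$ for $u<0$, so $\int\chi=1-\rho^{-2}$. For $s>0$,

$$Q_n(s\zeta_v)-HM_n(v)=\mathbb P_n[W\chi(sY\zeta_v)]+\{1+O(r_n)\}\tfrac\lambda2\|\eta\|^2s^2.$$

Choose $\sigma_n$ with $\sqrt n\ll\sigma_n\ll\min(s_*,n^{4/5})$.

For $s\ge n^{9/10}$, the first term is at most $C\mathbb P_ne^{-n^{9/10}|\zeta_v|}=O_P(n^{-9/10})$ in absolute value. For $\sigma_n\le s\le n^{9/10}$, its population value is $c_\rho/s+O(s^{-2}+r_n/s)$. By Lemma 1(b), its largest fluctuation in this range has expectation at most

$$C\Delta_n\sum_{j\ge0}\sqrt{\frac{\log(2+K2^jr_n\sigma_n)}{2^jr_n\sigma_n}}=o(\Delta_n).$$

Thus $Q_n-HM_n=\{1+O(r_n)\}\phi(s)+o_P(\Delta_n)$ for all $s\ge\sigma_n$. Both claims follow in this range, since $r_n/\sigma_n=o(\Delta_n)$.

For $\underline s\le s\le\sigma_n$, Lemma 1(a,c) shows that whp the first term is at least $c_\rho/(2s)\ge\phi_*$. For $0<s\le\underline s$, it converges uniformly to

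$$\mathbb E\big[\max(p,q)e^{-s|\eta|}-\min(p,q)e^{-\rho s|\eta|}/\rho\big]\ge c,$$

whereas $\phi_*\to0$. The case $s=0$ follows by continuity. □

**Lemma 4.** *Almost surely, $\min_{|\xi|=2^{-j}}B(\xi)>0$ for infinitely many $j$, and $\inf B=-\infty$.*

*Proof.* Take Gaussian white noise with intensity $a_2(0,z)\,du\,dP_Z(z)$. Represent $B(\xi)$ as its mass on $\{(u,z):u\text{ lies between }0\text{ and }\xi^Tz\}$.

Shifting the noise by the square-integrable function $m1(|u|\le\sup|Z|)$ gives an equivalent law, by the Cameron–Martin theorem. On the unit sphere this shift adds $m\mathbb E[a_2(0,Z)|\xi^TZ|]\ge cm$ to $B$. Taking $m$ large shows that $\Pr(\min_{|\xi|=1}B>0)>0$.

By scaling, this probability is the same for every radius. So the event in the first claim has positive probability. For every $r>0$, that event depends only on the noise in $\{|u|\le r\}$. Kolmogorov's zero–one law shows that it has probability one.

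The second claim holds because $B$ is a nondegenerate Brownian motion along each ray. □

**Fact 4.** *Whp all iterates exist, and $\sup_{t\ge\tau}|\hat v_t-\hat v_\tau|=o_P(n^{-1/2})$.*

*Proof.* Take $r_n=n^{-1/2}$ and put $\xi_n=\sqrt n\,\hat v_\tau$. By Fact 3 and Lemma 3(a), $\xi_n$ and $B_n$ converge jointly to independent limits. Since $B$ is continuous with stationary increments,

$$B_n(\xi_n+\cdot)-B_n(\xi_n)\Rightarrow B.$$

Fix $\gamma>0$. By Lemma 4, there are finitely many radii below $\gamma$ and a constant $c>0$ such that, with probability above $1-\gamma$, $B>c$ on the whole sphere of one of these radii. This event is open. For large $n$, with probability at least $1-2\gamma$, there is therefore a radius $r<\gamma$ such that

$$M_n(v)>M_n(\hat v_\tau)+cn^{-3/4}\quad\text{whenever }|v-\hat v_\tau|=r/\sqrt n.$$

Fact 3 and Lemma 3(b) give $Q_n(\hat f_\tau)=HM_n(\hat v_\tau)+\phi_*+o_P(n^{-3/4})$. By the lower bound in Lemma 3(b), with probability at least $1-3\gamma$ we have $Q_n>Q_n(\hat f_\tau)$ on the entire boundary of the cone

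$$\mathcal C=\{s\zeta_v:\ s>0,\ |v-\hat v_\tau|<r/\sqrt n\}.$$

Whp, for a small fixed $c'>0$, the vectors $\tilde X_i$ with $W_i>0$ and $Y_i\eta(X_i)<-c'$ span $\mathbb R^{d+1}$, and every $f\in\mathcal C$ misclassifies these observations. For them $-1<T'(Y_if(X_i))<0$, so their terms in (2.1) are coercive in the margin. All other terms are nonnegative. A next iterate therefore exists whenever the current one is in $\mathcal C$.

Up to a constant, (2.1) is a convex majorant of $Q_n$ that touches it at $\hat f_t$. Hence $Q_n\le Q_n(\hat f_t)$ on the whole segment from $\hat f_t$ to $\hat f_{t+1}$. The polygonal path from $\hat f_\tau$ cannot meet the boundary of $\mathcal C$, so it stays in $\mathcal C$ forever. Since $\gamma$ was arbitrary, the claim follows. □

Facts 1, 3 and 4 prove the expansions. The central limit theorem and (2.2) give the remaining assertions. ∎

### Proof of Theorem 3

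(a) Enlarge $r_n$, keeping it $o(n^{-1/3})$, so that $r_n\ge n^{-1/2}$ and the optimization tolerance is $o(\Delta_n)$. Lemma 3(b) with $s=\min(s_*,n^{4/5})$ gives

$$\inf Q_n\le H\inf_{|v|\le Kr_n}M_n(v)+\phi_*+o_P(\Delta_n).$$

If $|\check v|\le r_n$, the same lemma gives $Q_n(\check f)\ge H\inf_{|v|\le r_n}M_n(v)+\phi_*-o_P(\Delta_n)$. Therefore

$$\limsup_n\Pr(|\check v|\le r_n)\le\Pr\Big(\inf_{|\xi|\le1}B\le\inf_{|\xi|\le K}B+1\Big).$$

The right side tends to zero as $K\to\infty$, by Lemma 4.

(b) Now $s_*\to\infty$ and $s_*=o(\sqrt n)$. Let $\omega=-V'$. A stationary point $f=s\zeta_v$ satisfies the equations for the scale and the intercept,

$$F_n(s,v):=\mathbb P_n[WYf\omega(Yf)]-\lambda\|f\|^2=0,\qquad G_n(s,v):=\mathbb P_n[WY\omega(Yf)]=0.$$

Let $F,G$ be the versions with $P$ in place of $\mathbb P_n$. All estimates below are uniform over $|v|\le K/\sqrt n$.

We first locate $s$. On $[0,\underline s]$, the derivative $\partial_sQ_n(s\zeta_v)$ converges uniformly to

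$$-\mathbb E\big[|\eta|\{\max(p,q)e^{-s|\eta|}-\min(p,q)e^{-\rho s|\eta|}\}\big]\le-c.$$

On $[\underline s,n^{9/10}]$, the first term of $F_n$ lies whp between $c_\rho/(2s)$ and $2c_\rho/s$, by Lemma 1 and $\int u\omega(u)\,du=1-\rho^{-2}$. For larger $s$, that term is bounded while $\lambda s^2\to\infty$. So whp every such stationary point has $cs_*\le s\le Cs_*$.

In this range $|v|=o(1/s)$. Apply Lemma 1(a) to the differentiated integrands, using $\int\omega'=0$, $\int u(u\omega)'=-\int u\omega$, and $\bar b=0$ for $b=Y$ and $b=YZ$. This gives

$$s\partial_sF\le-c/s,\qquad|s\partial_sG|\le C/s^2,\qquad|\partial_vF|+|\partial_vG|\le C/s.$$

The function $F(\cdot,0)$ changes sign near $s_*$, and so has a deterministic root $\bar s\asymp s_*$. By Lemma 1(b), $F_n-F=O_P((ns_*)^{-1/2})$. Thus $F_n(s,v)=0$ forces $|\log(s/\bar s)|=O_P(\sqrt{s_*/n})$, and consequently

$$G(s,v)-G(\bar s,0)=o_P((ns_*)^{-1/2}).$$

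Choose a deterministic $\gamma_n\to0$ that whp bounds $|\log(s/\bar s)|+\bar s|v|$ at these points. The functions $WY\{\omega(sY\zeta_v)-\omega(\bar sY\eta)\}/\gamma_n$ satisfy Lemma 1(b). The last display therefore also holds for $G_n$. So the existence of a stationary point forces $\sqrt{ns_*}\,G_n(\bar s,0)=o_P(1)$.

However, $\sqrt{ns_*}\,G_n(\bar s,0)$ is a deterministic shift of a centered sum that satisfies Lindeberg's condition. By Assumption 2, its variance is bounded away from zero and infinity. The probability that it lies in a shrinking interval tends to zero. This proves the first assertion, and also excludes $f=0$.

Finally, suppose $|\hat v_t|\le K/\sqrt n$ for infinitely many $t$. Since $Q_n(\hat f_t)\le Q_n(0)$ and $\lambda>0$, these iterates are bounded and have a limit point. The majorant in (2.1) has a Lipschitz gradient, equal to $\nabla Q_n(\hat f_t)$ at $\hat f_t$. Hence

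$$Q_n(\hat f_t)-Q_n(\hat f_{t+1})\ge c|\nabla Q_n(\hat f_t)|^2.$$

The limit point is therefore stationary, which whp is impossible. ∎

### Proof of Theorem 4

Lemma 2 gives $|I_s(o)|\le Cs^3|x_o|e^{-c(s-1)|x_o|}$, with $C$ independent of $x_o$. This tends to zero uniformly over $s\ge1+\rho$. That range contains $s_j$ for all $j\ge2$, and contains $1/(1-\rho)$ when $\rho<1$. Only the term $I_1=\mathcal I_0$ remains. Its weight is $\rho^{t-1}/s_t$ in $\mathcal I_{\rho,t}$ and $(1-1/\rho)_+$ in $\mathcal I_\rho$. ∎

### Proof of Theorem 5

The constants in Lemma 2 do not depend on $\rho$. The first limit is that lemma with $s=s'=1/(1-\rho)$. For $\rho=1$ we have $s_j=j$, and the third constant is

$$\int_0^1\!\!\int_0^1\frac{2xy}{x+y}\,dx\,dy=\frac43(1-\log2).$$

For $\rho>1$, put $u_j=\rho^{-j}$. The weight of $I_{s_j}$ is $u_{j-1}-u_j$, and $(\rho-1)s_j=1/u_j-1$. By Lemma 2, up to $O(\rho-1)$, the matrix $(\rho-1)\Sigma_\rho$ is $\Omega$ times a Riemann sum for

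$$\int_0^1\!\!\int_0^1\frac{2(1-u)(1-u')}{u+u'-2uu'}\,du\,du'.$$

The integrand is at most $(uu')^{-1/2}$, so the sums converge as $\rho\downarrow1$ by dominated convergence. With $x=1-2u$ and $y=1-2u'$, the integral is the mean of $(1+x)(1+y)/(1-xy)$ over $[-1,1]^2$. By symmetry, this is the mean of $2/(1-xy)-1$, which equals

$$2\sum_{m\ge0}(2m+1)^{-2}-1=\frac{\pi^2}{4}-1.\qquad\blacksquare$$
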